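\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}[1]{$(\mathbf{H}_{\mathbf{#1}})$}

\begin{document}

\title{A short proof of pathwise uniqueness for one-dimensional\\ McKean--Vlasov equations under Osgood type conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study one-dimensional McKean--Vlasov stochastic differential equations with bounded coefficients, in which only the drift depends on the law, and does so in a $W_1$-Lipschitz way. Bahlali, Mezerdi and Mezerdi proved pathwise uniqueness when, in the state variable, the drift has a concave Osgood modulus and the diffusion coefficient has a modulus $\rho$ with $\rho^2$ convex and $\int_{0+}\rho^{-2}=\infty$. We first prove their theorem by one application of It\^o's formula to $\sqrt{z^2+\varepsilon^2}$ and one passage to the limit. Neither local times nor Yamada--Watanabe functions are used. Then, with a closed-form variant of the latter functions, we remove the convexity assumption and construct the strong solution without going through weak solutions. The same estimate gives stability with respect to the initial condition and the coefficients.
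\end{abstract}

\section{Introduction}

This note is about the real McKean--Vlasov stochastic differential equation (MVSDE)
\[
dX_t=b(t,X_t,\PP_{X_t})\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x,
\]
in which $B$ is a Brownian motion and $\PP_{X_t}$ is the law of $X_t$.

Such equations go back to Kac \cite{Ka} and McKean \cite{McK}. They describe a typical particle in a large system with weak interaction; see \cite{Sz}, and \cite{CD} for the Lipschitz theory and mean-field games. Bahlali, Mezerdi and Mezerdi \cite[Theorem 3.3]{BMM} extended to them the uniqueness criterion of Yamada and Watanabe \cite{YW}. They assume that the coefficients are bounded, that $b$ is $W_1$-Lipschitz in the law and has a concave Osgood modulus in the state, and that $\sigma$ has a modulus $\rho$ with $\rho^2$ convex and $\int_{0+}\rho^{-2}=\infty$. Related and more general criteria are in \cite{BH,KMP,LL}. When $\sigma$ also depends on the law, uniqueness can fail, even for coefficients of linear growth that are $W_1$-Lipschitz in the law and H\"older of order above $1/2$ in the state \cite{BNP}.

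The difficulty in this theorem is to remove the second order term from It\^o's formula for the distance between two solutions. Two methods are standard. The one in \cite{YW,IW}, followed in \cite{BMM,BH,KMP}, constructs a sequence of approximations of $|z|$ adapted to $\rho$. The one of Le Gall \cite{LG}, also presented in \cite[Chapter IX]{RY}, shows that the local time at zero of the difference vanishes. It relies on Tanaka's formula, the occupation formula and the right continuity of local times in the space variable.

Our aim is to prove the theorem of \cite{BMM}, under exactly its hypotheses, with neither tool. We observe that these hypotheses force $\sigma$ to be $1/2$-H\"older. For the elementary function $\sqrt{z^2+\varepsilon^2}$, the second order term is then bounded and tends to zero pointwise, so dominated convergence removes it. This smoothing of $|z|$ is classical. The closest use of it that we know is by Fournier \cite[Lemmas 11 and 12]{Fo}, who combines $(z^2+\varepsilon^2)^{\beta/2}$ with dominated convergence for equations driven by stable processes. The device is not ours; the point here is that it suffices for the whole theorem. The proof is in Section 3, and it uses only the two short lemmas of Section 2.

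Sections 4 and 5 are complements, and the proof in Section 3 does not depend on them. In \cite{BMM}, strong existence is deduced from a weak existence theorem and the Yamada--Watanabe principle in the form given in \cite{Ku}. We obtain it directly, together with uniqueness and stability, under the same hypotheses but without the convexity of $\rho^2$. For this we use a closed-form variant of the Yamada--Watanabe functions. The idea of comparing approximate solutions through such functions comes from Yamada \cite{Ya}; see also \cite{GR,BH}. The delayed scheme is Carath\'eodory's, used for SDEs in \cite{BeMo}. Stability under pathwise uniqueness is obtained by weak convergence methods in \cite{MBKM}. We claim simplicity for the proofs, not novelty for the statements. The results of \cite{BMM} on Lipschitz equations in $\R^d$ and on relaxed controls are separate from their Osgood theorem and are not revisited.

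\section{Setting and preliminary results}

\subsection{Assumptions}

Fix $T>0$ and $x\in\R$. Let $B$ be a real Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfying the usual conditions. We write $\mathcal P_2(\R)$ for the set of probability measures on $\R$ with a finite second moment. A solution is a continuous adapted process such that
\begin{equation}\label{eq}
X_t=x+\int_0^t b(s,X_s,\PP_{X_s})\,ds+\int_0^t\sigma(s,X_s)\,dB_s,\qquad t\le T.
\end{equation}
It is strong if it is adapted to the augmented filtration of $B$. Pathwise uniqueness means that, on any such space, two solutions driven by the same $B$ are indistinguishable.

In the following assumptions, the inequalities hold for all $t\le T$, $y,y'\in\R$ and $\mu,\nu\in\mathcal P_2(\R)$.

\medskip
\noindent\HH1 The functions $b:[0,T]\times\R\times\mathcal P_2(\R)\to\R$ and $\sigma:[0,T]\times\R\to\R$ are Borel, and bounded in absolute value by a constant $M$.

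\medskip
\noindent\HH2 For some $C>0$, $\ |b(t,y,\mu)-b(t,y,\nu)|\le C\,W_1(\mu,\nu)$.

\medskip
\noindent\HH3 $|\sigma(t,y)-\sigma(t,y')|\le\rho(|y-y'|)$, where $\rho$ is strictly increasing on $[0,\infty)$, $\rho(0)=0$ and $\int_0^1 du/\rho^2(u)=\infty$.

\medskip
\noindent\HH4 $|b(t,y,\mu)-b(t,y',\mu)|\le\kappa(|y-y'|)$, where $\kappa$ is strictly increasing and concave on $[0,\infty)$, $\kappa(0)=0$ and $\int_0^1du/\kappa(u)=\infty$.

\medskip
The hypotheses of \cite[Theorem 3.3]{BMM} are these four and the convexity of $\rho^2$. By \HH1, every solution has bounded second moments on $[0,T]$.

\subsection{The Wasserstein distance and the drift}

The distance $W_1(\mu,\nu)$ is the infimum of $\int|y-y'|\,\pi(dy,dy')$ over the couplings $\pi$ of $\mu$ and $\nu$. In particular $W_1(\PP_U,\PP_V)\le E|U-V|$. We merge the two moduli of the drift into
\[
\omega(u)=\kappa(u)+Cu .
\]

\begin{lemma}\label{drift}
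Assume \HH1, \HH2 and \HH4. For square integrable random variables $U,V$ and $t\le T$,
\[
E|b(t,U,\PP_U)-b(t,V,\PP_V)|\le\omega(E|U-V|).
\]
\end{lemma}

\begin{proof}
The left side is at most $E\kappa(|U-V|)+C\,E|U-V|$. Apply Jensen's inequality to $\kappa$.
\end{proof}

The second lemma is the classical Osgood--Bihari argument \cite{Bi}.

\begin{lemma}\label{osgood}
Let $\kappa$ be as in \HH4. For each $\delta>0$ there is $a>0$ such that every bounded measurable function $m\ge0$ satisfying
\[
m(t)\le a+\int_0^t\omega(m(s))\,ds,\qquad t\le T,
\]
is bounded by $\delta$ on $[0,T]$.
\end{lemma}

\begin{proof}
Concavity gives $u\le\kappa(u)/\kappa(1)$ on $[0,1]$, so $\int_{0+}du/\omega(u)=\infty$. Choose $a\in(0,\delta)$ with $\int_a^\delta du/\omega(u)>T$. The right side $F(t)$ of the inequality is Lipschitz and nondecreasing, and $F'=\omega(m)\le\omega(F)$ almost everywhere. Hence
\[
\int_a^{F(T)}\frac{du}{\omega(u)}=\int_0^T\frac{F'(t)}{\omega(F(t))}\,dt\le T,
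\]
and therefore $m\le F(T)<\delta$.
\end{proof}

\section{Pathwise uniqueness under Osgood type conditions}

The following is Theorem 3.3 of \cite{BMM}.

\begin{theorem}\label{main}
Assume \HH1--\HH4, with $\rho^2$ convex. Then pathwise uniqueness holds for \eqref{eq}.
\end{theorem}

\begin{proof}
Since $\rho^2$ is convex and vanishes at $0$, we have $\rho^2(u)\le\rho^2(1)\,u$ for $u\le1$. As $|\sigma|\le M$, the constant $K=\max(\rho^2(1),4M^2)$ satisfies
\begin{equation}\label{holder}
|\sigma(t,y)-\sigma(t,y')|^2\le K|y-y'|\qquad\text{for all }t,y,y'.
\end{equation}
For $\varepsilon>0$ let $f_\varepsilon(z)=\sqrt{z^2+\varepsilon^2}$. Then $|f_\varepsilon'|\le1$, $f_\varepsilon''\ge0$, and
\begin{equation}\label{key}
|z|f_\varepsilon''(z)=\frac{\varepsilon^2|z|}{(z^2+\varepsilon^2)^{3/2}}
\quad\text{is at most $1$ and tends to $0$ as $\varepsilon\to0$,}
\end{equation}
for every $z$, including $z=0$.

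Let $X,Y$ be two solutions, $Z=X-Y$ and $m(t)=E|Z_t|$. Apply It\^o's formula to $f_\varepsilon(Z_t)$. The stochastic integral has a bounded integrand, so its mean is zero. Lemma \ref{drift} and \eqref{holder} give
\[
m(t)\le Ef_\varepsilon(Z_t)\le
\underbrace{\varepsilon+\frac K2\,E\int_0^T|Z_s|f_\varepsilon''(Z_s)\,ds}_{a_\varepsilon}
+\int_0^t\omega(m(s))\,ds .
\]
By \eqref{key} and dominated convergence, $a_\varepsilon\to0$. Lemma \ref{osgood} yields $m\le\delta$ for every $\delta>0$, so $m=0$. Being continuous, $X$ and $Y$ are indistinguishable.
\end{proof}

\begin{remark}
The two standard methods also need the drift estimate and Osgood's lemma. What \eqref{holder} and \eqref{key} replace is everything else. In the Yamada--Watanabe method, this is the choice of levels $a_n$ with $\int_{a_n}^{a_{n-1}}\rho^{-2}=n$, the construction of continuous densities below $2/(n\rho^2)$ on these intervals, and the study of their second primitives. In Le Gall's method, it is the theory of local times. Those constructions make the second order term uniformly small or identically zero. For two exact solutions, bounded pointwise convergence is enough, because the process $Z$ does not depend on $\varepsilon$.
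\end{remark}

\section{Convergence of the delayed approximations and existence}

From now on $\rho^2$ need not be convex, so that for example $\rho^2(u)=u\log(1/u)$ near $0$ is allowed.

The divergence of the integrals in \HH3 and \HH4 forces $\rho(0+)=\omega(0+)=0$. Distinguishing the cases $|U-V|\le r$ and $|U-V|>r$, and using Markov's inequality, we get
\begin{equation}\label{theta}
E|\sigma(t,U)-\sigma(t,V)|^2\le\theta(E|U-V|),\qquad
\theta(u):=\inf_{r>0}\Big(\rho^2(r)+\frac{4M^2u}{r}\Big).
\end{equation}
The function $\theta$ is nondecreasing and $\theta(0+)=0$.

\subsection{Comparison of approximate solutions}

Here the processes will vary, so we need a uniform bound on the second order term. The next lemma provides functions with the properties used in \cite{YW}, by an explicit formula.

\begin{lemma}\label{test}
Let $\rho$ be as in \HH3. For each $\varepsilon>0$ there is $\varphi_\varepsilon\in C^2(\R)$, with $\varphi_\varepsilon''$ nonnegative and bounded, such that for all $z$
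\[
|\varphi_\varepsilon'(z)|\le1,\qquad
\rho^2(|z|)\,\varphi_\varepsilon''(z)\le2\varepsilon,\qquad
0\le|z|-\varphi_\varepsilon(z)\le\gamma_\varepsilon,
\]
where $\gamma_\varepsilon\to0$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
The function $w(v)=e^{-v}v^{-1}\int_v^{2v}\rho^{-2}(r)\,dr$ is continuous on $(0,\infty)$, and
\[
e^{-v}\rho^{-2}(2v)\le w(v)\le e^{-v}\rho^{-2}(v).
\]
Thus $G(u)=\int_u^\infty w(v)\,dv$ is $C^1$, $G(0+)=\infty$ and $G(u)\le e^{-u}\rho^{-2}(u)$. Put
\[
g_\varepsilon(u)=\big((1-\varepsilon G(u))^+\big)^2,\qquad
\varphi_\varepsilon(z)=\int_0^{|z|}g_\varepsilon(u)\,du .
\]
The function $g_\varepsilon$ is $C^1$, takes values in $[0,1]$ and vanishes near $0$. Moreover
\[
0\le g_\varepsilon'=2\varepsilon(1-\varepsilon G)^+w\le2\varepsilon\rho^{-2}.
\]
As $\rho$ is increasing, $g_\varepsilon'$ is bounded. This proves the assertions on the derivatives. Finally,
\[
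0\le|z|-\varphi_\varepsilon(z)\le\gamma_\varepsilon:=\int_0^\infty\min(1,2\varepsilon G(u))\,du,
\]
and $\gamma_\varepsilon\to0$ by dominated convergence.
\end{proof}

Let $\mathcal I$ be the set of processes $X_t=X_0+\int_0^tp_s\,ds+\int_0^tq_s\,dB_s$, where $X_0$ is deterministic and $p,q$ are progressively measurable and bounded by $M$. Define the defect of $X\in\mathcal I$ by
\[
e(X)=|X_0-x|+E\int_0^T\Big(|p_s-b(s,X_s,\PP_{X_s})|+|q_s-\sigma(s,X_s)|^2\Big)ds .
\]
Solutions of \eqref{eq} belong to $\mathcal I$ and have defect zero.

\begin{proposition}\label{compare}
Assume \HH1--\HH4. Then $E[\sup_{t\le T}|X_t-Y_t|^2]$ tends to $0$ as $e(X)+e(Y)\to0$, uniformly over $X,Y\in\mathcal I$.
\end{proposition}

\begin{proof}
Let $Z=X-Y$, $m(t)=E|Z_t|$ and $\eta=e(X)+e(Y)$, and write $dZ_t=\beta_t\,dt+\alpha_t\,dB_t$. Then $|Z_0|\le\eta$. Lemma \ref{drift} and the inequality $(u+v+w)^2\le3(u^2+v^2+w^2)$ give
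\begin{equation}\label{coeff}
E\int_0^t|\beta_s|\,ds\le\eta+\int_0^t\omega(m(s))\,ds,\qquad
\alpha_s^2\le3|\sigma(s,X_s)-\sigma(s,Y_s)|^2+3r_s,
\end{equation}
where $r$ is the sum of the two squared diffusion errors, so that $E\int_0^Tr_s\,ds\le\eta$. By It\^o's formula for $\varphi_\varepsilon(Z_t)$, \HH3 and Lemma \ref{test},
\[
m(t)\le\gamma_\varepsilon+3\varepsilon T+\Big(2+\frac32\|\varphi_\varepsilon''\|_\infty\Big)\eta+\int_0^t\omega(m(s))\,ds .
\]
Fix $\delta>0$ and let $a$ be given by Lemma \ref{osgood}. Choose $\varepsilon$ with $\gamma_\varepsilon+3\varepsilon T\le a/2$. Suppose that $\eta\le\delta$ and that the term containing $\eta$ is at most $a/2$. Then $m\le\delta$. From $|\beta|\le2M$, Doob's inequality, \eqref{coeff} and \eqref{theta}, we obtain
\begin{align*}
E\Big[\sup_{t\le T}Z_t^2\Big]
&\le3Z_0^2+6MT\,E\int_0^T|\beta_s|\,ds+12\,E\int_0^T\alpha_s^2\,ds\\
&\le3\delta^2+6MT\big(\delta+T\omega(\delta)\big)+36\big(\delta+T\theta(\delta)\big).
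\end{align*}
The last expression tends to $0$ with $\delta$.
\end{proof}

\subsection{The strong solution}

Set $X^n_t=x$ for $t\le0$. On the successive intervals $[k/n,(k+1)/n]\cap[0,T]$, define $X^n$ by the explicit formula
\begin{equation}\label{scheme}
X^n_t=x+\int_0^tb\big(s,X^n_{s-1/n},\PP_{X^n_{s-1/n}}\big)\,ds+\int_0^t\sigma\big(s,X^n_{s-1/n}\big)\,dB_s .
\end{equation}

\begin{theorem}\label{exist}
Assume \HH1--\HH4. Then pathwise uniqueness holds for \eqref{eq}, the equation has a strong solution $X$, and $E[\sup_{t\le T}|X^n_t-X_t|^2]\to0$.
\end{theorem}

\begin{proof}
Uniqueness is Proposition \ref{compare} with zero defects.

We have $X^n\in\mathcal I$ and $E|X^n_s-X^n_{s-1/n}|\le d_n:=2M/\sqrt n$. By Lemma \ref{drift} and \eqref{theta},
\[
e(X^n)\le T\big(\omega(d_n)+\theta(d_n)\big)\longrightarrow0 .
\]
So $(X^n)$ is a Cauchy sequence in $L^2(\Omega;C([0,T]))$, by Proposition \ref{compare}. Its limit $X$ is continuous and adapted to the augmented filtration of $B$, and $\sup_{s\le T}E|X^n_{s-1/n}-X_s|\to0$. By Lemma \ref{drift} and \eqref{theta} again, the two integrals in \eqref{scheme} converge to those in \eqref{eq}, in $L^1$ and in $L^2$ respectively. Hence $X$ solves \eqref{eq}.
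\end{proof}

\section{Stability with respect to the initial condition and the coefficients}

Let $b_n,\sigma_n$ satisfy \HH1 with the same constant $M$. No continuity is required of them. Suppose that $Y^n$ is a solution, driven by $B$, of \eqref{eq} with $(x_n,b_n,\sigma_n)$ in place of $(x,b,\sigma)$.

\begin{theorem}
Let $b,\sigma$ satisfy \HH1--\HH4, and let $X$ be the solution of \eqref{eq}. Assume that $x_n\to x$ and that, for every $R>0$,
\[
\Delta_n(R):=\sup_{t\le T,\ |y|\le R,\ \mu\in\mathcal P_2(\R)}
\Big(|b_n-b|(t,y,\mu)+|\sigma_n-\sigma|^2(t,y)\Big)\longrightarrow0 .
\]
Then $E[\sup_{t\le T}|Y^n_t-X_t|^2]\to0$.
\end{theorem}

\begin{proof}
We have $Y^n\in\mathcal I$ and $E|Y^n_t|\le|x_n|+M(T+\sqrt T)$. Markov's inequality gives
\[
e(Y^n)\le|x_n-x|+T\Delta_n(R)+T(2M+4M^2)\,\frac{|x_n|+M(T+\sqrt T)}{R}.
\]
Letting $n\to\infty$ and then $R\to\infty$ shows that $e(Y^n)\to0$. Since $e(X)=0$, Proposition \ref{compare} applies.
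\end{proof}

\end{document}
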